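\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\setb}{{\{0,1\}}}
\newcommand{\vc}[1]{\operatorname{VC}({#1})}
\newcommand{\ld}[1]{\operatorname{Ldim}({#1})}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\E}{\mathbb{E}}

\title{The VC-Dimension of Boolean Combinations\\ of Hypothesis Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Given a Boolean function $\varphi:\setb^k\to\setb$ and hypothesis spaces $\cH_1,\ldots,\cH_k\subseteq\setb^X$, one may form the \emph{combined space} of all functions $x\mapsto\varphi(h_1(x),\ldots,h_k(x))$ with $h_j\in\cH_j$. We determine how large its VC-dimension can be, up to absolute constant factors, for every $\varphi$ and all VC-dimensions $d_1,\ldots,d_k$ of the constituent spaces. If $\varphi$ depends on all of its variables, the answer is $\Theta\big(\min_\tau\sum_j d_j\log(2/\tau_j)\big)$. The minimum is over positive weights which, at every input of $\varphi$, sum to at most one over the sensitive variables. In particular, the factor $\log k$ in the classical bound $O(dk\log k)$ may be replaced by $\log(2s)$, where $s$ is the sensitivity of $\varphi$. The same formula holds for the Littlestone dimension.
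\end{abstract}

\section{Introduction}
A label is often the outcome of several simpler judgements. Two animals are `the {\bf same}' when their class labels agree, a message is `{\bf rejected}' when any one of several filters objects to it, and a patient is `{\bf cleared}' after a series of tests, each chosen according to the results of the earlier ones. In every case a fixed Boolean rule is applied to the outputs of unknown hypotheses. In this paper we ask how much a given rule can add to the difficulty of learning.

We use two standard measures of difficulty. The {\em VC-dimension}~\cite{VC71} governs the number of random examples needed to generalise~\cite{BEHW89}. The {\em Littlestone dimension}~\cite{Lit88} is the optimal number of mistakes in online prediction. For either measure, combining $k$ spaces of dimension $d$ gives a space of dimension $O(dk\log k)$. This bound is attained by some rules, but it takes no account of which rule is used.

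In Theorem~\ref{thm:main} we give matching upper and lower bounds for every rule. The answer depends only on which sets of variables can be simultaneously {\em sensitive}, meaning that there is an input at which changing any one of them changes the output. Suppose that a group of $s$ variables is sensitive at a common input. A direct construction shows that the dimensions of these variables can then be multiplied by a factor of order $\log(2s)$. The main content of the theorem is that nothing else about the rule matters.

\subsection*{Related work}
Our starting point is the note of Herbster, Rubenstein and Townsend~\cite{HRT15}. They showed that passing from class labels to similarity labels multiplies the VC-dimension by at most $4.55$, in analogy with a result on mistake bounds from~\cite{GHP13}. Their proof counts labellings with Sauer's lemma. The same method gives the classical upper bounds for Boolean combinations~\cite{Dud78,BEHW89}. It also gives a refinement of order $\sum_j d_j\log(2D/d_j)$, where $D=\sum_j d_j$, which is stated for unions and intersections in~\cite{VW09}. Eisenstat and Angluin~\cite{EA07} showed that the order $dk\log k$ is attained by unions, and it is attained even by unions of half-spaces~\cite{CMK19}. For the Littlestone dimension, closure under Boolean combinations was studied in~\cite{ABMS20} and the bound $O(dk\log k)$ was proved in~\cite{GGKM21}.

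Our upper bound rests on Huang's sensitivity theorem~\cite{Hua19}, which we extend to variables of unequal weight in Lemma~\ref{lem:cert}. The duality step there is the familiar one between fractional block sensitivity and fractional certificates~\cite{Tal13}. Lemma~\ref{lem:tree} is a weighted form of a standard idea, that of querying variables which are likely to belong to a certificate; compare~\cite{Smy02,JKK20}. Lemma~\ref{lem:code} bounds the logarithmic loss of predicting a VC class in random order. For related prediction problems, bounds with a squared logarithm appear in~\cite{BFR23,WHGS23}, whereas we need a single logarithm. Finally, our formula is essentially the entropy of a convex corner in the sense of~\cite{CKLMS90}, and our lower bound uses the greedy rule for minimum-entropy set cover~\cite{HK05}.

\section{The VC-dimension of combined hypothesis spaces}
A hypothesis space is a non-empty set $\cH\subseteq\setb^X$ of functions on a set of patterns $X$. It {\em shatters} a set $X'\subseteq X$ if every function from $X'$ to $\setb$ is the restriction of a member of $\cH$. Its VC-dimension $\vc{\cH}$ is the supremum of the sizes of the finite sets which it shatters.

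Its Littlestone dimension $\ld{\cH}$ is the supremum of those $n$ for which there are patterns $x(g_1,\ldots,g_{t-1})$, indexed by the binary strings of length less than $n$, with the following property: for each $g\in\setb^n$ some $h\in\cH$ has $h(x(g_1,\ldots,g_{t-1}))=g_t$ for all $t$. We have $\vc{\cH}\le\ld{\cH}$. Moreover $\ld{\cH}\le d$ if and only if some deterministic online algorithm makes at most $d$ mistakes on every sequence labelled by a member of $\cH$~\cite{Lit88}.

We write $[k]:=\{1,\ldots,k\}$, and $\log$ denotes the logarithm to base $2$. Fix a function $\varphi:\setb^k\to\setb$. We assume throughout that it depends on all of its variables, since the others may be discarded. The {\em combined space} of $\cH_1,\ldots,\cH_k\subseteq\setb^X$ is
\[
\varphi(\cH_1,\ldots,\cH_k):=\{x\mapsto\varphi(h_1(x),\ldots,h_k(x)) : h_1\in\cH_1,\ldots,h_k\in\cH_k\}\,.
\]
For a vector $\bd=(d_1,\ldots,d_k)$ of positive integers, let $V(\varphi,\bd)$ be the supremum of the VC-dimension of the combined space, taken over all $X$ and all spaces with $\vc{\cH_j}\le d_j$. Define $W(\varphi,\bd)$ in the same way, with the Littlestone dimension in both places.

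For $z\in\setb^k$, let $S(z)$ be the set of those $j$ for which changing $z_j$ alone changes $\varphi(z)$. A subset of some $S(z)$ is called a {\em sensitive set}, and $s(\varphi):=\max_z|S(z)|$ is the {\em sensitivity} of $\varphi$. A weight vector $\tau\in(0,1]^k$ is {\em admissible} if $\sum_{j\in S(z)}\tau_j\le1$ for all $z$. We define
\[
L(\varphi,\bd):=\min_{\tau\text{ admissible}}\ \sum_{j=1}^k d_j\log\frac{2}{\tau_j}\,.
\]
A {\em certificate} for $z$ is a set $C\subseteq[k]$ such that $\varphi(y)=\varphi(z)$ whenever $y$ agrees with $z$ on $C$.

Two known results will be needed.
\begin{itemize}
\item[(A)] If a Boolean function has sensitivity at most $s$, then every input has a certificate of size at most $2s^5$. Indeed, the block sensitivity is at most $2s^4$ by Huang's theorem~\cite{Hua19}, and every input has a certificate of size at most the product of the sensitivity and the block sensitivity~\cite{Nis91}.
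\item[(B)] If $Y$ is finite and $\cG\subseteq\setb^Y$ has VC-dimension at most $d$, then at most $d|\cG|$ unordered pairs of members of $\cG$ differ at exactly one point~\cite{HLW94}.
\end{itemize}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\varphi$ and every $\bd$,
\[
\tfrac{1}{80}\,L(\varphi,\bd)\le V(\varphi,\bd)\le 2100\,L(\varphi,\bd)\,,
\]
and the same inequalities hold for $W(\varphi,\bd)$.
\end{theorem}

The weights $\tau_j=d_j/\sum_i d_i$ are admissible for every $\varphi$, and they recover the classical upper bounds up to a constant factor. The weights $\tau_j=1/s(\varphi)$ are also admissible, so $k$ spaces of dimension at most $d$ always combine to a space of dimension $O\big(dk\log(2s(\varphi))\big)$.

\subsection*{The left hand inequality}
We first treat a single sensitive set.

\begin{lemma}\label{lem:lower}
Let $S$ be a sensitive set of size $s\ge1$. There are spaces $\cH_1,\ldots,\cH_k$ on a set of $m\ge\frac{1}{40}s\log(2s)$ patterns whose combined space shatters that set, such that $\ld{\cH_j}\le1$ for $j\in S$ and $|\cH_j|=1$ for $j\notin S$.
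\end{lemma}
\begin{proof}
Choose $z$ with $S\subseteq S(z)$. Unless stated otherwise, $\cH_j$ contains only the constant function $z_j$. If $s\le3$, take a single pattern and allow one variable of $S$ to have either value on it.

Otherwise let $Q=2^b$, where $b\ge1$ and $Q^2\le s<4Q^2$. Identify $Q^2$ of the variables in $S$ with the points of the plane $\mathbb{F}_Q^2$. The patterns consist of $Q^2/2$ disjoint {\em groups}, each of size $b$. Thus $m=bQ^2/2$, and
\[
s\log(2s)\le 4Q^2(2b+3)\le 20\,bQ^2=40m\,.
\]
Give each group $i$ a slope $a_i\in\mathbb{F}_Q$, using every slope $Q/2$ times, and identify the subsets of each group with the elements of $\mathbb{F}_Q$. For a variable $j=(u,v)$, let $P_{j,i}$ be the subset of group $i$ which corresponds to $v-a_iu$. Let $\cH_j$ consist of the constant $z_j$ together with, for each $i$, the function which differs from $z_j$ exactly on $P_{j,i}$. For fixed $j$ these sets are disjoint. An algorithm which predicts $z_j$ therefore knows the target after its first mistake, so $\ld{\cH_j}\le1$.

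Let $P$ be any set of patterns. The variables $j$ for which $P_{j,i}$ is the part of $P$ in group $i$ form a line of slope $a_i$. We claim that distinct variables can be assigned to the groups so that each group receives a variable on its line. Consider a set of groups which gives $r$ distinct lines, and put $r':=\min(r,Q)$. Each line comes from at most $Q/2$ groups, and there are $Q^2/2$ groups in all, so the set contains at most $r'Q/2$ groups. Its lines cover at least $r'Q-\binom{r'}{2}\ge r'Q/2$ points. The claim follows from Hall's theorem.

If $j$ is assigned to group $i$, let $h_j$ differ from $z_j$ on $P_{j,i}$. Let all the other $h_j$ be constant. Then $(h_1(x),\ldots,h_k(x))$ equals $z$ when $x\notin P$, and differs from $z$ in exactly one sensitive variable when $x\in P$. So the combined hypothesis differs from $\varphi(z)$ exactly on $P$.
\end{proof}

\begin{proof}[Proof of the left hand inequality in Theorem~\ref{thm:main}]
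Give $d_j$ tokens to variable $j$. In round $i=1,2,\ldots$, choose a largest sensitive set $S_i$ among the variables which still hold tokens, and remove one token from each of its members. Every singleton is a sensitive set, so all tokens are eventually removed. Let $\sigma_j$ be the size of the last set which contains $j$. The sizes $|S_i|$ do not increase, and so
\begin{equation}\label{eq:greedy}
\sum_j d_j\log(2\sigma_j)\le\sum_i|S_i|\log(2|S_i|)\,.
\end{equation}

Put $\tau_j:=1/(\sigma_j(\sigma_j+1))$. To see that these weights are admissible, list a set $S(z)$ as $j_1,j_2,\ldots$, starting with the variable whose tokens last longest. At the start of the round in which $j_a$ loses its last token, all of $j_1,\ldots,j_a$ hold tokens. Hence $\sigma_{j_a}\ge a$, and the total weight of $S(z)$ is at most $\sum_{a\ge1}1/(a(a+1))=1$. Since $2/\tau_j\le(2\sigma_j)^2$, inequality~\eqref{eq:greedy} gives
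\[
L(\varphi,\bd)\le2\sum_i|S_i|\log(2|S_i|)\,.
\]

Now apply Lemma~\ref{lem:lower} to each $S_i$, using disjoint sets of patterns. For each $j$, take the product of the resulting spaces, in which a hypothesis is chosen independently on each of these sets. Only $d_j$ of the factors can have more than one member, and each of them costs at most one mistake. The product $\cH_j$ therefore satisfies $\vc{\cH_j}\le\ld{\cH_j}\le d_j$. The combined space shatters all of the patterns, and there are at least $L(\varphi,\bd)/80$ of them. This proves the inequality for both $V$ and $W$.
\end{proof}

\subsection*{The right hand inequality}
We will give a short description of a uniformly random labelling of a shattered set. At each pattern we evaluate $\varphi$ with a decision tree, and we record only those values $h_j(x)$ which the tree asks for. Two things have to be shown. First, the tree can be chosen so that its use of variable $j$ is controlled by a fixed power of $\tau_j$, however small the other weights may be. Second, the answers can be recorded cheaply, even though the questions depend on earlier answers.

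Fix an admissible $\tau$ and put
\[
\rho_j:=(\tau_j/2)^{100}\,,\qquad \eta:=2^{-10}\,.
\]

\begin{lemma}\label{lem:cert}
Every input $z$ has a certificate $C(z)$ with $\sum_{j\in C(z)}\rho_j\le\eta$.
\end{lemma}
\begin{proof}
Negating variables does not change the family of sensitive sets, so we may assume that $z=0$. We identify inputs with subsets of $[k]$. Call $B$ a {\em block} if it is minimal under inclusion subject to $\varphi(B)\ne\varphi(\emptyset)$. A set which meets every block is a certificate for $z$. By minimality each block satisfies $B\subseteq S(B)$, and therefore
\begin{equation}\label{eq:block}
\sum_{j\in B}\tau_j\le1\,.
\end{equation}

Put $p_j:=(\tau_j/2)^{90}$. The main step is to show that {\em there is no random block $B$ with $\Pr[j\in B]\le p_j$ for all $j$}. Suppose that there is one.

For $t\ge0$ let $N_t:=2^{3^t}$. Let $I_t$ be the set of those $j$ for which $t$ is the least index with $\tau_j\ge1/N_t$. For $j\in I_t$ we have $\tau_j/2\le N_t^{-1/3}$, and so $p_j\le N_t^{-30}$. By admissibility, every sensitive set has at most $N_t$ members in $I_t$. In particular this is true of every block.

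It follows that fixing the variables outside $I_t$ always leaves a function of sensitivity at most $N_t$. By~(A) we may choose, for every input $y$, a set $C_t(y)\subseteq I_t$ of size at most $2N_t^5\le N_t^6$ such that changes to $y$ within $I_t\setminus C_t(y)$ do not affect $\varphi(y)$.

Write $B_t:=B\cap I_t$ and $B_{\ge t}:=\bigcup_{u\ge t}B_u$, and define
\[
\epsilon_t:=\max_{y\subseteq[k]}\ \Pr\big[\varphi(y\cup B_{\ge t})\ne\varphi(y)\big]\,.
\]
We prove by downward induction that $\epsilon_t\le N_t^{-10}$. For large $t$ the set $B_{\ge t}$ is empty and $\epsilon_t=0$. For the inductive step write $N:=N_t$, so that the hypothesis reads $\epsilon_{t+1}\le N^{-30}$. Fix $y$, take $R:=N^{18}$ independent copies $B^1,\ldots,B^R$ of $B$, and put
\[
y':=y\cup B^1_{\ge t+1}\cup\cdots\cup B^R_{\ge t+1}\,.
\]
We compare the values of $\varphi$ at the four inputs
\[
y\,,\qquad y'\,,\qquad y'\cup B^1_t\,,\qquad y\cup B^1_{\ge t}\,.
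\]

The second input is obtained from the first by adding the sets $B^i_{\ge t+1}$ one at a time. Each is independent of the input to which it is added, so the first two values differ with probability at most $R\epsilon_{t+1}$. The third input is obtained from the fourth by adding $B^2_{\ge t+1},\ldots,B^R_{\ge t+1}$. So the last two values also differ with probability at most $R\epsilon_{t+1}$.

The middle two values can differ only if $B^1_t$ meets $C_t(y')$. Let $M$ be the number of indices $i$ for which $B^i_t$ meets $C_t(y')$. Since $y'$ is symmetric in the $R$ copies, the probability of this event is $\E[M]/R$. At most $|C_t(y')|$ of these indices are the first to cover some point of $C_t(y')$, and for each of the others $B^i_t$ meets some $B^{i'}_t$ with $i'<i$. Two independent copies of $B_t$ meet with probability at most $N\cdot N^{-30}$. Hence $\E[M]\le N^6+\frac12R^2N^{-29}$.

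Adding the three probabilities and using $N\ge2$, we obtain
\[
\epsilon_t\le 2RN^{-30}+\frac{N^6}{R}+\frac{RN^{-29}}{2}=3N^{-12}+\tfrac12N^{-11}\le N^{-10}\,.
\]
This completes the induction and shows that $\epsilon_0<1$. But $y=\emptyset$ shows that $\epsilon_0=1$, because $B$ is always a block. So the random block cannot exist.

Consider now the zero-sum game in which one player chooses a block $B$, the other chooses a variable $j$, and the latter gains $1/p_j$ if $j\in B$ and nothing otherwise. We have shown that the value of this game is at least $1$. By the minimax theorem there is a probability vector $w$ on $[k]$ with $\sum_{j\in B}w_j/p_j\ge1$ for every block $B$. Let
\[
C(z):=\{j: w_j\ge\tau_jp_j\}\,.
\]
A block disjoint from this set would have $\sum_{j\in B}w_j/p_j<\sum_{j\in B}\tau_j\le1$ by~\eqref{eq:block}. So $C(z)$ is a certificate. Finally, for $j\in C(z)$ we have $\rho_j\le\eta\tau_jp_j\le\eta w_j$.
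\end{proof}

Next we turn the certificates into a decision tree. We write $H$ for Shannon entropy in bits.

\begin{lemma}\label{lem:tree}
For every random input $Z\in\setb^k$ there is a deterministic decision tree such that, if $U$ is the leaf reached by $Z$, then
\[
\sum_j\rho_j^2\Pr[\,j\text{ is queried}\,]\le\eta\qquad\text{and}\qquad H(\varphi(Z)\mid U)\le0.02\,.
\]
\end{lemma}
\begin{proof}
Fix a certificate from Lemma~\ref{lem:cert} for each input. At a node $u$ which is reached with positive probability, let
\[
c_j(u):=\Pr[\,j\in C(Z)\mid Z\text{ reaches }u\,]\,.
\]
If some unqueried variable has $c_j(u)\ge\rho_j$, query the first such variable. Otherwise make $u$ a leaf. Nodes of probability zero are also made leaves.

The nodes which query $j$ are reached on disjoint events, so $\rho_j\Pr[\,j\text{ is queried}\,]\le\Pr[j\in C(Z)]$. Multiplying by $\rho_j$ and summing over $j$ gives the first inequality.

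Let $u$ be a leaf of positive probability, and let $q\le\frac12$ be the conditional probability of the rarer value of $\varphi(Z)$ at $u$. Draw $Z'$ and $Z''$ independently from the conditional distribution at $u$. If $\varphi(Z')\ne\varphi(Z'')$, then $Z'$ and $Z''$ differ at some variable of $C(Z')\cap C(Z'')$. Otherwise a single input could agree with each of them on its certificate. Such a variable has not been queried, and so
\[
q\le2q(1-q)\le\sum_{j\text{ unqueried}}c_j(u)^2\le\sum_j\rho_jc_j(u)\le\eta\,.
\]
The binary entropy of $\eta$ is less than $0.02$.
\end{proof}

It remains to record the answers. If the $m$ patterns at which $h_j$ is queried were known in advance, Sauer's lemma would describe the answers with $O(d_j\log(1+m/d_j))$ bits. The next lemma achieves the same bound without this knowledge, provided that the patterns arrive in random order.

A {\em forecaster} receives patterns one at a time. It announces a probability distribution for each label, based on the current pattern and the earlier examples, and is then told the label. Its {\em loss} is the sum of the values $\log(1/p)$, where $p$ is the probability which it gave to the true label.

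\begin{lemma}\label{lem:code}
Let $\vc{\cH}\le d$, where $d\ge1$. There is a forecaster, depending only on $\cH$, with the following property. For every $h\in\cH$ and every set of $m$ patterns, labelled by $h$ and presented in uniformly random order, its expected loss is at most $10\,d\log(1+m/d)$.
\end{lemma}
\begin{proof}
Let $x_1,\ldots,x_m$ be the patterns in order of arrival. At time $t$, divide the earlier patterns into the set $A_t$ of those whose index has the same parity as $t$, and the set $B_t$ of the others. Take the hypotheses which agree with the observed labels on $A_t$, and form their distinct restrictions to $B_t\cup\{x_t\}$. The forecast is the distribution of the label of $x_t$ under a uniformly random one of these restrictions. Note that the observed labels on $B_t$ are ignored. If no hypothesis agrees with the labels on $A_t$, the forecast is arbitrary.

Let $F(A,B)$ be the logarithm of the number of distinct restrictions to $B$ of hypotheses which agree with $h$ on $A$. Put $\Psi_t:=F(A_t\cup\{x_t\},B_t)\ge0$ and $\Psi_0:=0$, and note that $\Psi_1=0$. The loss at time $t$ is $F(A_t,B_t\cup\{x_t\})-\Psi_t$, which is at most $1$ for $t=1$. For $t\ge2$ we have $\Psi_{t-2}=F(A_t,B_t\setminus\{x_{t-1}\})$, so the loss equals
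\begin{equation}\label{eq:tele}
\big[F(A_t,B_t\cup\{x_t\})-F(A_t,B_t)\big]+\big[F(A_t,B_t)-F(A_t,B_t\setminus\{x_{t-1}\})\big]+\Psi_{t-2}-\Psi_t\,.
\end{equation}
The terms $\Psi_{t-2}-\Psi_t$ have a non-positive sum.

Each bracket in~\eqref{eq:tele} has the form $F(A_t,Y)-F(A_t,Y\setminus\{x\})$, where $|Y|\ge\lfloor t/2\rfloor\ge t/3$. Conditionally on the sets $A_t$ and $Y$, the pattern $x$ is uniform in $Y$. Let $\cG$ be the set of restrictions counted by $F(A_t,Y)$, and let $e_x\le|\cG|/2$ be the number of pairs in $\cG$ which differ only at $x$. The bracket equals
\[
-\log\Big(1-\frac{e_x}{|\cG|}\Big)\le\frac{2e_x}{|\cG|}\le1\,.
\]
By~(B) we have $\sum_{x\in Y}e_x\le d|\cG|$. So the expectation of the bracket is at most $\min(1,6d/t)\le7d/(t+d)$. The total expected loss is therefore at most
\[
\sum_{t=1}^m\frac{14d}{t+d}\le14\,d\ln(1+m/d)\le10\,d\log(1+m/d)\,.\qedhere
\]
\end{proof}

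\begin{proof}[Proof of the right hand inequality in Theorem~\ref{thm:main}]
Let $\tau$ attain the minimum $L:=L(\varphi,\bd)$, so that $\sum_jd_j\log(1/\rho_j)=100L$. We will use Gibbs' inequality, which states that $H(U)\le\E[-\log Q(U)]$ for every probability distribution $Q$.

{\em The VC-dimension.} Suppose that $\vc{\cH_j}\le d_j$ for all $j$, and that the combined space shatters a set $X'$ of size $n$. For each labelling $g$ of $X'$, fix hypotheses $h^g_1,\ldots,h^g_k$ which combine to give $g$. Let $G$ be a uniformly random labelling, and put $Z_x:=(h^G_1(x),\ldots,h^G_k(x))$, so that $\varphi(Z_x)=G(x)$.

Apply Lemma~\ref{lem:tree} to each $Z_x$. This gives a fixed tree $T_x$ and a random leaf $U_x$. Writing $U:=(U_x)_{x\in X'}$, we have
\begin{equation}\label{eq:split}
n=H(G)\le H(U)+\sum_{x\in X'}H(G(x)\mid U_x)\le H(U)+0.02\,n\,.
\end{equation}
Let $X_j$ be the set of patterns $x$ at which $T_x$ queries variable $j$, and let $m_j:=|X_j|$. These sets are determined by $G$, and Lemma~\ref{lem:tree} gives
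\begin{equation}\label{eq:reads}
\sum_j\rho_j^2\,\E[m_j]\le\eta n\,.
\end{equation}

For each ordering $\pi$ of $X'$, we define a distribution $Q_\pi$ on tuples of leaves. Run the trees $T_x$ in the order $\pi$. Whenever $T_x$ queries variable $j$, present $x$ to the forecaster for $\cH_j$, draw the answer from its forecast, and tell it this answer. Then $-\log Q_\pi(U)$ is the total loss of the $k$ forecasters, where the $j$-th one receives the set $X_j$ labelled by $h^G_j$.

Now let $\pi$ be uniformly random and independent of $G$. Given $G$, each $X_j$ is a fixed set which is presented in uniformly random order. Averaging Gibbs' inequality over $\pi$ and applying Lemma~\ref{lem:code}, we get
\[
H(U)\le10\sum_jd_j\,\E\big[\log(1+m_j/d_j)\big]\,.
\]
Since $\rho_j\le1$,
\[
\log\Big(1+\frac{m_j}{d_j}\Big)\le\log\frac1{\rho_j^2}+\log\Big(1+\frac{\rho_j^2m_j}{d_j}\Big)\le2\log\frac1{\rho_j}+\frac{3\rho_j^2m_j}{2d_j}\,.
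\]
Together with~\eqref{eq:reads}, this gives $H(U)\le2000L+15\eta n$. By~\eqref{eq:split} we have $0.965\,n\le2000L$, and so $n\le2100L$.

{\em The Littlestone dimension.} Suppose that $\ld{\cH_j}\le d_j$ for all $j$, and that the patterns $x(g_1,\ldots,g_{t-1})$ witness that the combined space has Littlestone dimension at least $n$. Fix hypotheses $h^g_1,\ldots,h^g_k$ which realise each $g\in\setb^n$. Let $G$ be uniform in $\setb^n$, and put $x_t:=x(G_1,\ldots,G_{t-1})$ and $Z_t:=(h^G_1(x_t),\ldots,h^G_k(x_t))$.

Apply Lemma~\ref{lem:tree} to each $Z_t$, obtaining leaves $U_t$. If $m_j$ is the total number of queries to variable $j$, then~\eqref{eq:reads} holds again. By the chain rule,
\begin{equation}\label{eq:chain}
n\le H(U_1,G_1,\ldots,U_n,G_n)\le\sum_{t=1}^nH(U_t\mid U_1,G_1,\ldots,U_{t-1},G_{t-1})+0.02\,n\,.
\end{equation}
In the $t$-th term, the conditioning determines $x_t$ and all earlier queries and answers.

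To forecast the answers for variable $j$, run an algorithm for $\cH_j$ which makes at most $d_j$ mistakes, and give probability $1-\rho_j^2$ to its prediction. The loss is at most $2d_j\log(1/\rho_j)+2\rho_j^2m_j$. By Gibbs' inequality and~\eqref{eq:reads}, the sum in~\eqref{eq:chain} is at most $200L+2\eta n$. Hence $n\le205L$.
\end{proof}

\section{Discussion}
We illustrate Theorem~\ref{thm:main} with two families of rules, writing $V(\varphi,d)$ and $L(\varphi,d)$ when all of the $d_j$ equal $d$. The first family ranges from order $dk$, for balanced trees, to order $dk\log k$, for decision lists.

\begin{example}\label{ex:tree}
Take a rooted tree with $k$ nodes, in which each internal node has two children, and give every node its own variable. Let $\varphi$ start at the root, move to the child indicated by the variable of each internal node, and output the variable of the leaf which it reaches. Then
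\[
V(\varphi,d)\in\Theta\Big(d\sum_v\log(2a_v)\Big)\,,
\]
where $a_v$ is the number of nodes on a longest path from $v$ down to a leaf.
\end{example}
\begin{proof}
The sensitive variables of an input lie on its path, along which $a_v$ strictly decreases. So the weights $\tau_v=1/(a_v(a_v+1))$ are admissible, and $L(\varphi,d)\le2d\sum_v\log(2a_v)$.

Conversely, every downward path is a sensitive set. To see this, route the input along the path to a leaf with value $1$, and give all other leaves the value $0$. Partition the nodes into paths by joining each internal node to one child $u$ with $a_u$ as large as possible. The path $P$ through $v$ has $|P|\ge a_v$. For any admissible $\tau$, Jensen's inequality gives $\sum_{v\in P}\log(2/\tau_v)\ge|P|\log(2|P|)$. Hence $L(\varphi,d)\ge d\sum_v\log(2a_v)$.
\end{proof}

The second family includes unions, intersections, parities and majority votes. Here we can also find the leading constant, and it is the one given by Sauer's lemma.

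\begin{example}\label{ex:sym}
If $\varphi$ is symmetric and non-constant, then $V(\varphi,d)=(1+o(1))\,dk\log k$ as $k\to\infty$, uniformly in $\varphi$ and $d$.
\end{example}
\begin{proof}
If $n\ge d$ patterns are shattered, then Sauer's lemma~\cite{Sau72} gives $2^n\le(en/d)^{dk}$. Thus $r:=n/(dk)$ satisfies $r\le\log(ekr)$, which gives the upper bound.

For the lower bound we sharpen Lemma~\ref{lem:lower} for large $s$. Use $q:=s-\lceil s/\ln s\rceil$ groups of size $b:=\lfloor\log(s/(4\ln^2s))\rfloor$. For all $j\in S$ and all groups $i$, choose $P_{j,i}$ independently and uniformly among the subsets of group $i$.

Suppose that Hall's condition fails for some set $P$. Then for some $r\le q$ there are $r$ groups, a subset of each of them, and $s-r+1$ variables, none of which has been given any of these subsets. There are at most $q^r2^{br}s^r\le s^{3r}$ such choices. Each has probability at most $\exp(-r(s-q)2^{-b})\le s^{-4r}$. Since $\sum_{r\ge1}s^{-r}<1$, some choice of the sets $P_{j,i}$ works for all $P$. So Lemma~\ref{lem:lower} holds with $m=qb=(1-o(1))\,s\log s$.

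A non-constant symmetric function takes different values at two consecutive Hamming weights $w$ and $w+1$. It therefore has sensitive sets of sizes $k-w$ and $w+1$. By symmetry, every set of at most $\lceil k/2\rceil$ variables is sensitive. Split the variables into two halves, apply the sharpened lemma $d$ times to each half, and take products as before.
\end{proof}

We finish by returning to the setting of~\cite{HRT15}, in which a single hypothesis is evaluated at several patterns. For $\cH\subseteq\setb^X$ define
\[
\cH^{(\varphi)}:=\{(x_1,\ldots,x_k)\mapsto\varphi(h(x_1),\ldots,h(x_k)) : h\in\cH\}\,.
\]
The similarity space is the case in which $\varphi$ tests two bits for equality. In that case the VC-dimension and the mistake bound behave alike. For general $\varphi$ our method determines the worst case of the mistake bound, and the analogy turns out to fail.

\begin{theorem}\label{thm:tuple}
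Let $d\ge1$.
\begin{enumerate}
\item[(i)] For every $\varphi$, the largest value of $\ld{\cH^{(\varphi)}}$ over all $\cH$ with $\ld{\cH}\le d$ lies between $\frac12\,d\log(2s(\varphi))$ and $205\,d\log(2s(\varphi))$.
\item[(ii)] For every $t\ge1$ there are $\varphi$ and $\cH$ with $s(\varphi)\le t+1$, $\vc{\cH}\le d$ and $\vc{\cH^{(\varphi)}}\ge dt$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $s:=s(\varphi)$. For the upper bound in~(i), repeat the proof for the Littlestone dimension with $\tau_j=1/s$, so that all of the $\rho_j$ have the same value $\rho=(2s)^{-100}$. Every query now asks for a value of the same hypothesis, so a single algorithm with at most $d$ mistakes can predict all of the answers. The loss is at most $2d\log(1/\rho)+2\rho^2\sum_jm_j$, and~\eqref{eq:chain} gives $n\le205\,d\log(2s)$.

By taking products, it suffices to prove both lower bounds for $d=1$. For~(i), suppose that $S(z)=[s]$. Take patterns $0,1$ and $a_j,b_j$ for $j\in[s]$, and hypotheses $h_0,\ldots,h_s$. Every hypothesis labels the patterns $0$ and $1$ by their own values. The hypothesis $h_0$ labels each $a_j$ by $0$ and each $b_j$ by $1$, and $h_j$ differs from $h_0$ exactly at $a_j$ and $b_j$. This space has Littlestone dimension $1$.

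For each $i\le\lfloor\log(s+1)\rfloor$, form a tuple from $z$ as follows. At each position $j\in[s]$ whose $i$-th least significant binary digit is $1$, replace the entry by $a_j$ if $z_j=0$ and by $b_j$ if $z_j=1$. Under $h_j$, the label of this tuple differs from $\varphi(z)$ exactly when the $i$-th digit of $j$ is $1$. So these tuples are shattered, and there are $\lfloor\log(s+1)\rfloor\ge\frac12\log(2s)$ of them.

For~(ii), let $\varphi$ be as in Example~\ref{ex:tree}, for the complete tree with $2^t$ leaves. Let $X:=\{0,\ldots,2^t\}$, and for $0\le a<2^t$ let $h_a$ be the indicator function of $\{0,\ldots,a\}$. These hypotheses form a space of VC-dimension $1$. At the internal nodes, place the patterns queried by a binary search for $a$, so that $h_a$ is led to the $a$-th leaf. In the $i$-th tuple, place at that leaf the pattern $0$ if the $i$-th digit of $a$ is $1$, and the pattern $2^t$ otherwise. The label of this tuple under $h_a$ is the $i$-th digit of $a$, so the $t$ tuples are shattered.
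\end{proof}

We leave open the problem of finding a formula, like that of Theorem~\ref{thm:main}, for the largest VC-dimension of $\cH^{(\varphi)}$. We have also made no attempt to optimise our constants. They are far too large to bear on the factor-two conjecture of~\cite{HRT15}, which we do not address here.

\end{document}
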